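# Explicit Schemes and Generators of Nonexpansive Semigroups in Nonsmooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

We use explicit anchored schemes to construct generators of nonexpansive semigroups on closed convex subsets of a Banach space $X$. If $X$ is reflexive and either has nontrivial type or is *layered*, every such semigroup is generated by an accretive operator satisfying the range condition. The layered spaces include all spaces with an equivalent asymptotically uniformly smooth norm, and they are closed under countable $\ell_s$-sums, $1<s<\infty$. In every space of nontrivial type, reflexive or not, the points with Lipschitz orbits are dense. We assume neither separability nor any smoothness or convexity of the given norm. The case of an arbitrary reflexive space is not settled.

## 1. Introduction

Throughout, $X$ is a real Banach space and $C$ is a nonempty closed convex subset of $X$. A family $S=\{T(t):t\ge0\}$ of self-maps of $C$ is a nonexpansive semigroup if

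(S1) $T(0)x=x$ for $x\in C$;

(S2) $T(s+t)=T(s)T(t)$ for $s,t\ge 0$;

(S3) $\|T(t)x-T(t)y\|\le\|x-y\|$ for $x,y\in C$ and $t\ge0$;

(S4) $t\mapsto T(t)x$ is continuous for each $x\in C$.

The *generation problem* (see [1]) asks whether these axioms force $S$ to come from an evolution equation $u'+Au\ni0$. More precisely, it asks for an accretive operator $A$ such that

$$\overline{D(A)}=C\subseteq R(I+\lambda A)\quad(\lambda>0),\qquad T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x\quad(x\in C).\tag{1}$$

A necessary condition is that the Lipschitz constant of the orbit,

$$L(x)=\sup_{t>0}\frac{\|T(t)x-x\|}{t},$$

be finite on a dense subset of $C$.

In 1969, Kōmura [2] proved that the infinitesimal generator is densely defined when $X$ is a Hilbert space, which leads to (1) in that setting. In 1971, Crandall and Liggett showed that the formula in (1) defines a semigroup in every Banach space [3]. They also solved the generation problem in finite dimensions [4]. In 1978, Baillon [5] solved it in uniformly smooth spaces. In 1981, Reich [6] treated reflexive spaces with a uniformly Gâteaux differentiable norm. These infinite-dimensional results need smoothness of the very norm for which $S$ is nonexpansive. Renorming does not help, because it destroys (S3).

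Fixed point algorithms for semigroups also start from (S1)–(S4) alone. For example, Zhou and Zhao [7] study an explicit Hilbert space scheme for a semigroup and a split equilibrium problem. With a constant anchor and no further constraints, it reduces to the Halpern type iteration [8]

$$x_{n+1}=\alpha_nz+(1-\alpha_n)\frac1{s_n}\int_0^{s_n}T(s)x_n\,ds .\tag{2}$$

Here long averages supply approximate fixed points, through a lemma of Shimizu and Takahashi [9].

We keep the anchor in (2), but let the semigroup act for short times that are either random or spread over many scales. The resulting schemes produce Lipschitz orbits and resolvents under purely isomorphic assumptions on $X$.

* If $X$ has nontrivial type, Lipschitz orbits are dense (Theorem 7).
* If $X$ is reflexive and either has nontrivial type or is layered in the sense of Definition 3, then (1) holds for a suitable $A$ (Theorem 11).

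Theorem 11 covers every equivalent norm on a superreflexive space. It also covers spaces far from superreflexive, such as Baernstein's space and reflexive spaces of arbitrarily large countable Szlenk index. Its main ingredient is a form of Mazur's lemma for Lipschitz maps (Lemma 10).

Several tools come from earlier work. We use the theorem of Ivanisvili, van Handel and Volberg on Enflo type [10]. The estimate by iterated weak limits in Lemma 10 follows Kalton and Randrianarivony [11]. Weak compactness in spaces of nonexpansive maps was exploited by Bruck [12], and transfinite hierarchies of averages appear in the linear theory in [13].

## 2. Preliminaries

We write

$$\mu_z(t)=\sup_{0\le s\le t}\|T(s)z-z\|,\qquad [x,u]=\inf_{\theta>0}\frac{\|x+\theta u\|-\|x\|}{\theta}.$$

The bracket is the right derivative of the norm at $x$ in the direction $u$, and it is upper semicontinuous in $(x,u)$. An operator $A\subseteq X\times X$ is *accretive* if $[y-y',w-w']\ge0$ for all $(y,w),(y',w')\in A$.

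**Lemma 1** (Crandall–Liggett [3]; Bénilan [14]). *Let $A$ be accretive, with $\overline{D(A)}\subseteq R(I+\lambda A)$ for all $\lambda>0$. Let $u:[0,\infty)\to\overline{D(A)}$ be continuous and satisfy*

$$\|y-u(t)\|\le\|y-u(s)\|+\int_s^t[y-u(\tau),w]\,d\tau\tag{3}$$

*for all $(y,w)\in A$ and $0\le s\le t$. Then $u(t)=\lim_n(I+\frac tnA)^{-n}u(0)$.*

The space $X$ has *nontrivial type* if it has Rademacher type $\nu$ for some $\nu\in(1,2]$. By [10, Theorem 1.1], there is then a constant $\kappa$ such that every $f:\{-1,1\}^n\to X$ satisfies

$$\mathbb E\|f(\xi)-f(-\xi)\|^\nu\le\kappa^\nu\sum_{i=1}^n\mathbb E\|f(\xi)-f(\xi^{(i)})\|^\nu .\tag{4}$$

Here $\xi$ is uniform on the cube, and $\xi^{(i)}$ is $\xi$ with its $i$th sign reversed.

**Lemma 2.** *Let $X$ satisfy (4), and let $\theta_1,\dots,\theta_n$ be independent. Let $F(\theta_1,\dots,\theta_n)\in X$ be bounded and strongly measurable, and suppose that changing one variable changes $F$ by at most $c$. Then $\mathbb E\|F-\mathbb EF\|\le\kappa c\,n^{1/\nu}$.*

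*Proof.* Take independent copies $\theta^1,\theta^{-1}$ of $\theta$. Apply (4) to $f(\xi)=F(\theta_1^{\xi_1},\dots,\theta_n^{\xi_n})$, average over the copies, and use Jensen's inequality. □

**Definition 3.** Let $\mathcal P$ be a countable family of continuous seminorms on $X$.

(i) A net in the unit ball is *$\mathcal P$-null* if it tends to $0$ weakly and in every $p\in\mathcal P$.

(ii) A continuous seminorm $q$ is *smooth over $\mathcal P$* if for every $\varepsilon>0$ there is $t>0$ such that, for all $x\in X$ and all $\mathcal P$-null nets $(u_j)$,

$$\limsup_j q(x+tu_j)\le\max\{q(x),1\}+\varepsilon t.\tag{5}$$

(iii) $X$ is *layered* if there are a countable ordinal $\gamma$ and continuous seminorms $(p_\xi)_{\xi\le\gamma}$ such that each $p_\xi$ is smooth over $\{p_\eta:\eta<\xi\}$, and $p_\gamma$ is an equivalent norm.

**Remark 4.** Being layered is an isomorphic property, and it passes to closed subspaces. A norm is *asymptotically uniformly smooth* if

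$$\bar\rho(t)=\sup\Big\{\limsup_j\|x+tu_j\|-1:\ \|x\|=1,\ \|u_j\|\le1,\ u_j\rightharpoonup0\Big\}=o(t)\quad(t\downarrow0).$$

By convexity, $\limsup_j\|x+tu_j\|\le\max\{\|x\|,1\}+\bar\rho(t)$ for every $x$. So a space with an equivalent norm of this kind is layered, with $\gamma=0$. Further examples are given in Section 4.

For $z\in C$ and $0<\lambda\le\infty$, consider the vector field $Bx=(z-x)/\lambda$, with $B=0$ when $\lambda=\infty$. Put

$$P^B_mx=z+e^{-m/\lambda}(x-z),\qquad R_t(x)=\sup_{0\le s\le t}\|z-T(s)x\|.$$

Thus $P^B_m$ is the flow of $B$, and it maps $C$ into $C$. We call an application of $P^B_m$ a *kick*.

**Definition 5.** A map $K:C\to C$ is a *$(t,m)$-map for $B$* if, for all $x,x'\in C$,

$$\|Kx-Kx'\|\le e^{-m/\lambda}\|x-x'\|,\qquad\|Kx-T(t)x\|\le\frac m\lambda R_t(x).$$

For example, $T(t)$ is a $(t,0)$-map and $P^B_m$ is a $(0,m)$-map.

**Lemma 6.** *The composition of a $(t_1,m_1)$-map and a $(t_2,m_2)$-map for $B$ is a $(t_1+t_2,m_1+m_2)$-map for $B$. If $\lambda<\infty$ and $\ell>0$, the unique fixed point $y$ of an $(\ell,\ell)$-map for $B$ satisfies*

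$$\|y-z\|\le\lambda\,v(z,\ell,\lambda),\qquad\text{where}\quad v(z,\ell,\lambda)=\Big(1+\frac\ell\lambda\Big)^2\frac{\mu_z(\ell)}\ell .\tag{6}$$

*Proof.* The first assertion follows from

$$\|K_2K_1x-T(t_1+t_2)x\|\le\|K_1x-T(t_1)x\|+\|K_2T(t_1)x-T(t_2)T(t_1)x\|.$$

For the second, we have $(1-e^{-\ell/\lambda})\|y-z\|\le\|Kz-z\|\le(1+\ell/\lambda)\mu_z(\ell)$. Now use $(1-e^{-s})^{-1}\le1+1/s$. □

## 3. The Explicit Schemes

Our first scheme is

$$x_{k+1}=\alpha z+(1-\alpha)T(\tau_k)x_k,\qquad\alpha=1-e^{-\ell/(n\lambda)}.\tag{7}$$

The times $\tau_k$ run cyclically through the gaps between $n$ independent uniform points of the circle $\mathbb R/\ell\mathbb Z$.

**Theorem 7.** *Let $X$ have nontrivial type, and let $S$ be a nonexpansive semigroup on $C$. For every $z\in C$ and all $\ell,\lambda,\varepsilon\in(0,\infty)$ there is $y\in C$ such that, with $v=v(z,\ell,\lambda)$,*

$$\|y-z\|\le\lambda v+\varepsilon,\qquad L(y)\le v+\varepsilon.\tag{8}$$

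*In particular, the points with Lipschitz orbits are dense in $C$.*

*Proof.* The argument has four steps.

(i) *The periodic orbit of (7).* Let $n\ge2$ and $\theta\in(\mathbb R/\ell\mathbb Z)^n$. Follow the semigroup, and apply the kick $P^B_{\ell/n}$ at each time in $\theta_i+\ell\mathbb Z$, for $1\le i\le n$, counting multiplicity. We take trajectories to be right continuous.

The evolution over $(0,\ell]$ is an $(\ell,\ell)$-map. Let $F(\theta)$ be its fixed point. The periodic trajectory through $F(\theta)$ is $t\mapsto F(\theta-t)$, where $t$ is subtracted from every coordinate. By Lemma 6, this trajectory stays within $\lambda v$ of $z$. Hence each kick along it has size at most $v\ell/n$.

The map $F$ is continuous wherever the $\theta_i$ are distinct and nonzero, so it is strongly measurable. For uniformly distributed $\theta$, the expected number of kicks in $(0,t]$ is $nt/\ell$. Therefore (S3) gives

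$$\mathbb E\|F(\theta-t)-T(t)F(\theta)\|\le vt.\tag{9}$$

(ii) *Concentration.* Suppose that $\theta$ and $\theta'$ differ only in coordinate $i$. Let $V$ be the evolution over $(0,\ell]$ with the $i$th kick omitted. It is a contraction of ratio at most $e^{-\ell/(2\lambda)}$, and it moves each of $F(\theta)$ and $F(\theta')$ by at most $v\ell/n$. Thus

$$\|F(\theta)-F(\theta')\|\le\frac cn,\qquad c=2v(\ell+2\lambda).$$

Put $\bar y=\mathbb EF\in C$. Lemma 2 gives $\mathbb E\|F-\bar y\|\le\kappa c\,n^{1/\nu-1}$.

(iii) *An almost Lipschitz orbit.* Since $\theta-t$ has the same law as $\theta$, (9) gives

$$\|T(t)\bar y-\bar y\|\le vt+2\kappa c\,n^{1/\nu-1}.$$

Taking $n$ large, we obtain for every $\eta>0$ a point $\bar y\in C$ with

$$\|\bar y-z\|\le\lambda v,\qquad\mu_{\bar y}(t)\le vt+\eta\quad(t\ge0).\tag{10}$$

(iv) *Removing $\eta$.* Fix $\delta>0$. For $j\ge1$ put $\lambda_j=\delta2^{-j}$, $\ell_j=\lambda_j^2$ and $\eta_j=\lambda_j^3$. Define

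$$v_1=v,\qquad v_{j+1}=(1+\lambda_j)^2(v_j+\lambda_j).$$

Then $v_j\le e^{2\delta}(v+\delta)$ for all $j$.

Let $z_1$ be given by (10) with $\eta=\eta_1$. If $\mu_{z_j}(t)\le v_jt+\eta_j$ for all $t$, then $v(z_j,\ell_j,\lambda_j)\le v_{j+1}$. So (10), applied with the parameters $z_j,\ell_j,\lambda_j,\eta_{j+1}$, gives $z_{j+1}$ with

$$\|z_{j+1}-z_j\|\le\lambda_jv_{j+1},\qquad\mu_{z_{j+1}}(t)\le v_{j+1}t+\eta_{j+1}.$$

The sequence $(z_j)$ converges to some $y\in C$, and

$$L(y)\le e^{2\delta}(v+\delta),\qquad\|y-z\|\le\lambda v+\delta e^{2\delta}(v+\delta).$$

For small $\delta$ this is (8). Density follows by taking $\ell=\lambda\to0$, since then $\lambda v=4\mu_z(\lambda)\to0$. □

To construct resolvents we need approximations that converge in norm. The next two lemmas provide them.

Let $\Delta$ be the set of finitely supported probability vectors on $\{0,1,2,\dots\}$, with the $\ell_1$ metric. Let $\Delta_n$ consist of those supported in $[n,\infty)$. An ultrafilter $\mathcal U$ on $\Delta$ is *escaping* if it contains every $\Delta_n$. If $X$ is reflexive and $\phi:\Delta\to X$ is Lipschitz, we write $\phi(\mathcal U)$ for the weak limit of $\phi$ along $\mathcal U$.

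**Definition 8.** Let $X$ be reflexive. A countable family $\mathcal P$ of continuous seminorms is *almost tame* if the following holds. For every finite $\mathcal Q\subseteq\mathcal P$, every $\varepsilon>0$, and every countable family $\Phi$ of Lipschitz maps $\Delta\to X$, there is an escaping $\mathcal U$ such that

$$\lim_{r\to\mathcal U}p\big(\phi(r)-\phi(\mathcal U)\big)\le\varepsilon\operatorname{Lip}\phi\qquad(p\in\mathcal Q,\ \phi\in\Phi).$$

The family is *tame* if, for every such $\Phi$, this can be achieved with $\mathcal Q=\mathcal P$ and $\varepsilon=0$.

**Lemma 9.** *In a reflexive space, every almost tame family is tame.*

*Proof.* We may assume that $\mathcal P$ and $\Phi$ are nonempty. List them as $p_0,p_1,\dots$ and $\phi_0,\phi_1,\dots$, allowing repetitions. Put $q_k=\max_{i\le k}p_i$, and rescale so that each $\phi_i$ is $1$-Lipschitz. All these maps take values in a separable closed subspace $X_0$.

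(i) *Extension to countable ordinals.* Write each ordinal $\alpha<\omega_1$ as $\omega\beta+k$. We call $\beta$ its *level* and $k=k(\alpha)$ its *label*. Let $\Delta(\alpha)$ denote the finitely supported probability vectors on $[0,\alpha)$, with unit vectors $e_\xi$, so that $\Delta=\Delta(\omega)$. We extend each $\phi\in\Phi$ recursively to a $1$-Lipschitz map $\Delta(\omega_1)\to X_0$. At limit ordinals we take unions.

Suppose that the maps are defined on $\Delta(\alpha)$, where $\alpha=\omega\beta+k$ and $\beta\ge1$. Choose a nondecreasing sequence $\beta_j<\beta$ with $\sup_j(\beta_j+1)=\beta$. Let $\iota_\alpha:\Delta\to\Delta(\alpha)$ be the affine map sending $e_j$ to $e_{\omega\beta_j+j}$.

Every element of $\Delta(\alpha+1)$ has the form $u+ae_\alpha$, with $u$ supported in $[0,\alpha)$. The maps $s\mapsto\phi(u+a\iota_\alpha s)$ are $a$-Lipschitz. Those with $\phi\in\Phi$ and with $(u,a)$ having rational entries form a countable family. Choose an escaping $\mathcal U_\alpha$ for this family, the seminorms $p_0,\dots,p_k$, and $\varepsilon=2^{-k}$. Define

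$$\phi(u+ae_\alpha)=\text{weak-}\lim_{s\to\mathcal U_\alpha}\phi(u+a\iota_\alpha s).$$

The extension is $1$-Lipschitz, by weak lower semicontinuity of the norm. By density of the rational vectors, for all $(u,a)$,

$$\lim_{s\to\mathcal U_\alpha}q_k\big(\phi(u+a\iota_\alpha s)-\phi(u+ae_\alpha)\big)\le2^{-k}a.\tag{11}$$

(ii) *Descent to a lower level.* On $\Delta(\omega_1)$ define the pseudometrics

$$d_n(r,r')=\max_{i\le n}q_n\big(\phi_i(r)-\phi_i(r')\big).$$

Let $E_{n,\beta}$ be the set of vectors whose atoms all have label at least $n$ and level at least $\beta$.

We claim that each $r\in E_{n,\beta}$ is within $d_n$-distance $4\cdot2^{-n}$ of some $r'\in E_{n,\beta}$ supported on level $\beta$. If moreover $r\in E_{n,\beta+1}$, we can take $r'\in E_{n+1,\beta}$.

Indeed, suppose that the largest atom $\alpha$ of $r$ has level above $\beta$, label $k$, and weight $a$. By (11), we can replace $ae_\alpha$ by $a\iota_\alpha s$ with $d_n$-error at most $2\cdot2^{-k}a$. Since $\mathcal U_\alpha$ is escaping, we can also require that all new atoms have level at least $\beta$ and label at least $k+1$.

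This replacement lowers the quantity $\sum_\xi r_\xi2^{-k(\xi)}$ by at least $2^{-k}a/2$. That quantity is initially at most $2^{-n}$, so the errors of successive replacements add up to at most $4\cdot2^{-n}$. The largest atom strictly decreases at each replacement, so the process stops. If $r\in E_{n,\beta+1}$, every original atom has been replaced. This proves the claim.

(iii) *Stabilization.* Each $d_n$ is separable, because $X_0$ is. In a separable pseudometric space, a decreasing $\omega_1$-sequence of closed sets is eventually constant. Hence there is $\beta<\omega_1$ such that, for every $n$, the set $E_{n,\beta+1}$ is $d_n$-dense in $E_{n,\beta}$.

Start with any $r_0\in E_{0,\beta}$. Using this density and then (ii), choose successively $r_{n+1}\in E_{n+1,\beta}$ with $d_n(r_n,r_{n+1})\le5\cdot2^{-n}$. Applying (ii) with level $0$, choose $s_n\in\Delta_n$ with $d_n(r_n,s_n)\le4\cdot2^{-n}$.

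Then $(\phi(s_n))_n$ is $p$-Cauchy for all $\phi\in\Phi$ and $p\in\mathcal P$. Let $\mathcal U$ be the image of a free ultrafilter under $n\mapsto s_n$. It is escaping, and weak lower semicontinuity of $p$ gives $p(\phi(s_n)-\phi(\mathcal U))\to0$. □

**Lemma 10.** *Let $X$ be reflexive, and assume that it has nontrivial type or is layered. Then $X$ has the following property:*

(M) *for every Lipschitz map $\chi:\Delta\to X$ there are $r^{(j)}\in\Delta_j$ such that $\chi(r^{(j)})$ converges in norm.*

*Proof.* It suffices to find a tame family containing an equivalent norm.

Given escaping ultrafilters $\mathcal U_1,\dots,\mathcal U_n$ and a $1$-Lipschitz map $\phi$, put

$$F_n(r_1,\dots,r_n)=\phi\Big(\frac{r_1+\dots+r_n}n\Big),\qquad F_{i-1}=\text{weak-}\lim_{r_i\to\mathcal U_i}F_i .$$

Changing one variable changes $F_i$ by at most $2/n$, and hence $\|F_i-F_{i-1}\|\le2/n$.

The iterated limit $\lim_{r_1\to\mathcal U_1}\cdots\lim_{r_n\to\mathcal U_n}$ induces, through the map $(r_1+\dots+r_n)/n$, an escaping ultrafilter $\mathcal U$ with $\phi(\mathcal U)=F_0$. We denote this iterated limit by $\operatorname{Lim}$.

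(i) *Nontrivial type.* Take arbitrary escaping $\mathcal U_i$, and suppose that $\operatorname{Lim}\|F_n-F_0\|>c$. Let $g_i(r_1,\dots,r_i)$ be the iterated limit of $\|F_n-F_0\|$ in the remaining variables. Fix $\delta>0$.

We choose finitely supported probability measures $\pi_1,\dots,\pi_n$ on $\Delta$ such that $g_i>c$ on the support of $\pi_1\otimes\dots\otimes\pi_i$, and $\|\mathbb EF_i-\mathbb EF_{i-1}\|\le\delta/n$. Suppose that $\pi_1,\dots,\pi_{i-1}$ have been chosen. The set of $r_i$ for which $g_i>c$ at all the finitely many earlier tuples belongs to $\mathcal U_i$. Along $\mathcal U_i$, the average of $F_i$ over the earlier variables tends weakly to $\mathbb EF_{i-1}$. Mazur's lemma therefore supplies $\pi_i$.

Lemma 2 now gives

$$c<\mathbb E\|F_n-F_0\|\le2\kappa n^{1/\nu-1}+\delta .$$

Thus $\operatorname{Lim}\|F_n-F_0\|\le2\kappa n^{1/\nu-1}$ for every $1$-Lipschitz $\phi$. The family consisting of the norm is almost tame, and so it is tame by Lemma 9.

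(ii) *Adding one layer.* Suppose that $\mathcal P$ is tame and that $q$ is smooth over $\mathcal P$. We show that $\mathcal P\cup\{q\}$ is tame. Let $\Phi$ be a countable family of $1$-Lipschitz maps. Given $\varepsilon>0$, take $t$ from (5) and $n\ge1/(\varepsilon t)$.

Choose $\mathcal U_n,\dots,\mathcal U_1$ in this order. To choose $\mathcal U_i$, apply tameness of $\mathcal P$ to the maps $r_i\mapsto F_i(r_1,\dots,r_i)$, where $\phi\in\Phi$ and $r_1,\dots,r_{i-1}$ have rational entries. By density, $u_i=\frac n2(F_i-F_{i-1})$ is then $\mathcal P$-null along $\mathcal U_i$ for all $r_1,\dots,r_{i-1}$.

It follows that $\operatorname{Lim}p(F_n-F_0)=0$ for $p\in\mathcal P$. Applying (5) $n$ times gives

$$\operatorname{Lim}q\Big(t\sum_{i=1}^nu_i\Big)\le1+n\varepsilon t,\qquad\text{so}\qquad\operatorname{Lim}q(F_n-F_0)\le4\varepsilon .$$

Hence $\mathcal P\cup\{q\}$ is almost tame, and Lemma 9 applies.

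(iii) *Layered spaces.* We prove by transfinite induction that $\{p_\eta:\eta<\xi\}$ is tame for $\xi\le\gamma+1$. The empty family is tame, and (ii) gives the successor step. At a limit ordinal, each finite subfamily lies in a tame family. The whole family is then almost tame, hence tame by Lemma 9. □

We can now prove the main result.

**Theorem 11.** *Let $X$ be a reflexive Banach space that has nontrivial type or is layered or, more generally, has property* (M)*. Let $S$ be a nonexpansive semigroup on a nonempty closed convex set $C\subseteq X$. Then there is an accretive operator $A\subseteq C\times X$ satisfying (1). Its resolvents $J_\lambda=(I+\lambda A)^{-1}$ satisfy*

$$L(J_\lambda z)\le\frac{\|z-J_\lambda z\|}\lambda\le v(z,\ell,\lambda)\qquad(z\in C,\ \ell,\lambda>0).\tag{12}$$

*Proof.* By Lemma 10, we may assume (M). The argument has six steps.

(i) *A compact convex set of discrete steps.* For a field $Bx=(z-x)/\lambda$ and $h>0$, let $N_h^B(x)$ be the set of points of $C$ within distance $(e^{h/\lambda}-1)R_h(x)$ of the arc $\{T(s)x:0\le s\le h\}$. These sets are bounded and shrink to $\{x\}$ as $h\to0$.

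An *$h$-step* is a family $K=(K^B)_B$, indexed by all the fields including $B=0$, with two properties. First, each $K^B$ is an $(h,h)$-map for $B$; in particular, $K^0=T(h)$. Second, for all $B,B'$ and all $x,x'\in C$,

$$\|K^Bx-K^{B'}x'\|\le\|x-x'\|+h\sup\big\{[a-a',Ba-B'a']:a\in N^B_h(x),\ a'\in N^{B'}_h(x')\big\}.\tag{13}$$

The anchored step $K^B=T(h)P_h^B$ is an $h$-step. Indeed, $P^B_mx\in N^B_h(x)$ for $0\le m\le h$. So (13) follows from (S3) by integrating the right derivative of $m\mapsto\|P^B_mx-P^{B'}_mx'\|$.

The set $\mathcal K_h$ of $h$-steps is convex. It is compact for pointwise weak convergence, by reflexivity, Tychonoff's theorem, and weak lower semicontinuity of the norm.

If $K\in\mathcal K_h$, then $K^2=(K^B\circ K^B)_B$ belongs to $\mathcal K_{2h}$. To see this, note that

$$\|K^Bx-T(h)x\|\le(e^{h/\lambda}-1)R_{2h}(x),\qquad R_h(K^Bx)\le e^{h/\lambda}R_{2h}(x).\tag{14}$$

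Hence both $N^B_h(x)$ and $N^B_h(K^Bx)$ lie in $N^B_{2h}(x)$. Now apply (13) twice, and use Lemma 6.

(ii) *A maximal set of equilibria.* Consider sets $G$ of pairs $(y,B)$, where $y\in C$ and $\lambda<\infty$. A step $K$ *fixes* $G$ if $K^By=y$ for all $(y,B)\in G$. Call $G$ *compatible* if, for every $k\ge0$, some $K_k\in\mathcal K_{2^{-k}}$ fixes $G$.

The empty set is compatible. By compactness, the union of a chain of compatible sets is compatible. Let $G$ be a maximal compatible set, and choose corresponding steps $K_k$. In (iii) and (iv) we show that every field $B$ with $\lambda<\infty$ occurs in $G$.

(iii) *The multiscale scheme.* Fix such a field $B$. For $r\in\Delta$ put $\sigma_k=\sum_{i\ge k}r_i$ and $c_k=(\sigma_{k+1}/\sigma_k)^2$, with $c_k=0$ when $\sigma_k=0$. Starting from large $k$, where $c_k=0$, define

$$W_k^r=(1-c_k)K_k+c_k\,(W^r_{k+1})^2 .\tag{15}$$

By (i), $W^r_k\in\mathcal K_{2^{-k}}$, and this step fixes $G$. Let $\chi(r)$ be the fixed point of $(W_0^r)^B$. The map $\chi$ is bounded by Lemma 6. We claim that it is Lipschitz.

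For $K,K'\in\mathcal K_h$, let $\delta(K,K')$ be the least $\delta\ge0$ such that

$$\|K^Bx-K'^Bx\|\le\delta\,\frac{2h}\lambda\,e^{h/\lambda}R_h(x)\qquad(x\in C).$$

Definition 5 gives $\delta(K,K')\le1$. By nonexpansiveness of $K^B$ and (14),

$$\|K^BK^Bx-K'^BK'^Bx\|\le\delta(K,K')\frac{2h}\lambda e^{h/\lambda}\big(R_h(x)+R_h(K'^Bx)\big)\le\delta(K,K')\frac{4h}\lambda e^{2h/\lambda}R_{2h}(x).$$

Thus $\delta(K^2,K'^2)\le\delta(K,K')$.

Let $r,r'\in\Delta$, and put $\delta_k=\delta(W^r_k,W_k^{r'})$. From (15),

$$\delta_k\le|c_k-c_k'|+\min\{c_k,c_k'\}\,\delta_{k+1},$$

and $\delta_k=0$ for large $k$. Since $\prod_{i<k}c_i=\sigma_k^2$, we have $\prod_{i<k}\min\{c_i,c'_i\}\le\sigma_k\sigma_k'$. When $\sigma_k\sigma_k'>0$, we also have $|c_k-c_k'|\le2|r_k/\sigma_k-r'_k/\sigma'_k|$. Therefore

$$\delta_0\le2\sum_k|r_k\sigma_k'-r_k'\sigma_k|\le2\sum_k\big(r_k|\sigma_k-\sigma_k'|+\sigma_k|r_k-r_k'|\big)\le4\|r-r'\|_1 .$$

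Comparing the fixed points of the two contractions gives

$$\|\chi(r)-\chi(r')\|\le(1+\lambda)\,\frac8\lambda\,e^{1/\lambda}R_1(\chi(r'))\,\|r-r'\|_1 .$$

Since $R_1$ is bounded on $\chi(\Delta)$, the claim follows.

(iv) *Every field occurs in $G$.* By (M), choose $r^{(j)}\in\Delta_j$ with $\chi(r^{(j)})\to y\in C$. Fix $k$. For $j\ge k$, the coefficients $c_0,\dots,c_{k-1}$ of $r^{(j)}$ equal $1$. So $W_0^{r^{(j)}}$ is the $2^k$-fold iterate of $W_k^{r^{(j)}}$, and the two steps have the same fixed point for $B$. Hence

$$\big\|(W_k^{r^{(j)}})^By-y\big\|\le2\|y-\chi(r^{(j)})\|\to0 .$$

Any cluster point of $(W_k^{r^{(j)}})_j$ in $\mathcal K_{2^{-k}}$ therefore fixes $G\cup\{(y,B)\}$. This holds for every $k$, so maximality gives $(y,B)\in G$.

(v) *The operator.* Define

$$A=\{(y,By):(y,B)\in G\}.$$

Since $y+\lambda By=z$, step (iv) gives $C\subseteq R(I+\lambda A)$ for every $\lambda>0$.

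For $(y,B),(y',B')\in G$, apply (13) to $K_k$ at the points $y,y'$. The supremum in (13) must then be nonnegative. Letting $k\to\infty$ and using upper semicontinuity of the bracket, we get $[y-y',By-B'y']\ge0$. Thus $A$ is accretive.

The point $J_\lambda z$ is fixed by all iterates of all the maps $K_k^B$. Lemma 6 gives the second inequality in (12) for dyadic rational $\ell$, and continuity of $\mu_z$ extends it to all $\ell$. In particular, $\|J_\lambda z-z\|\le4\mu_z(\lambda)$, so $\overline{D(A)}=C$.

(vi) *$A$ generates $S$.* Let $(y,B)\in G$, $w=By$, and $x\in C$. Apply (13) to $K_k$ with $B'=0$, and let $k\to\infty$. For every $\theta>0$ we obtain

$$\liminf_{h\downarrow0}\frac{\|y-T(h)x\|-\|y-x\|}h\le[y-x,w]\le\frac{\|y-x+\theta w\|-\|y-x\|}\theta .$$

Use this at every point of an orbit $u(t)=T(t)x$. The last expression is continuous in $t$. A continuous function whose lower right Dini derivative is everywhere nonpositive is nonincreasing, so the inequality can be integrated. Letting $\theta\downarrow0$ gives (3).

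Lemma 1 now yields the exponential formula in (1). Finally, (3) with $u(0)=y$ gives $L(y)\le\|w\|$, which is the first inequality in (12). □

**Corollary 12.** *Under the hypotheses of Theorem 7 or Theorem 11, every $z\in C$ satisfies*

$$\tfrac12\mu_z(t)\le\inf_{y\in C}\big\{\|y-z\|+tL(y)\big\}\le8\mu_z(t)\qquad(t>0),$$

$$\inf_{y\in C}L(y)=\lim_{t\to\infty}\frac{\|T(t)z-z\|}t .$$

*If $X$ also has the Radon–Nikodým property, as every reflexive space does, then $\lim_{h\downarrow0}(T(h)x-x)/h$ exists in norm for a dense set of $x\in C$.*

*Proof.* Both lower bounds follow from $\mu_z(t)\le2\|y-z\|+tL(y)$. For the first upper bound, take $\ell=\lambda=t$ in (8) or (12). For the second, let $\lambda\to\infty$ and then $\ell\to\infty$. By subadditivity, $\|T(\ell)z-z\|/\ell$ converges, and $\mu_z(\ell)/\ell$ has the same limit.

Under the Radon–Nikodým property, a Lipschitz orbit is differentiable almost everywhere, in particular at times arbitrarily close to $0$. This gives the last assertion. □

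The second formula is a continuous-time counterpart of the theorem of Kohlberg and Neyman [15] on minimal displacement. When the orbits are bounded, it gives for every $\varepsilon>0$ a point $y$ with $\|T(t)y-y\|\le\varepsilon t$ for all $t\ge0$. So the approximate fixed points that (2) obtains from Hilbert space geometry exist in all these spaces.

**Corollary 13.** *Under the hypotheses of Theorem 11, the common fixed point set of $S$ equals $A^{-1}0$. If $C=X$, then $A$ is m-accretive.*

*Proof.* By (12), $J_\lambda z=z$ if and only if $z$ is fixed by $S$. For $C=X$, the range condition in (1) is m-accretivity. □

## 4. Application

The following examples show the scope of the two theorems. In each of them, the semigroup may be nonexpansive for any equivalent norm.

**Example 14.** A superreflexive space has an equivalent uniformly smooth norm [16], so it is layered. Theorem 11 therefore solves the generation problem in all superreflexive spaces, separable or not. This includes all uniformly convex spaces.

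**Example 15.** Let $1<s<\infty$, and let $X=(\sum_iX_i)_{\ell_s}$ be a finite or countable sum of layered spaces. Compose the seminorms of each $X_i$ with the coordinate projection, and list these families one after another. A net that is null for the resulting family tends to $0$ in norm in each coordinate. Hence

$$\limsup_j\|x+tu_j\|^s\le\|x\|^s+t^s ,$$

so the norm of $X$ is smooth over that family. Thus $X$ is layered.

Theorem 11 consequently applies to $(\sum_n\ell_\infty^n)_{\ell_2}$ and $(\sum_nL_{1+1/n})_{\ell_2}$, neither of which has nontrivial type. By transfinite induction, it also applies to Szlenk's spaces [17]:

$$X_0=\{0\},\qquad X_{\alpha+1}=X_\alpha\oplus_1\ell_2,\qquad X_\alpha=\Big(\sum_{\beta<\alpha}X_\beta\Big)_{\ell_2}\quad(\alpha<\omega_1\text{ a limit}).$$

These are reflexive and have arbitrarily large countable Szlenk index.

**Example 16.** Baernstein's space [18] is reflexive and fails the Banach–Saks property. It is the completion of the finitely supported sequences under

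$$\|x\|^2=\sup\sum_m\Big(\sum_{i\in E_m}|x_i|\Big)^2,$$

where the supremum runs over finite sets $E_1<E_2<\cdots$ with $|E_m|\le\min E_m$.

The seminorm $p_0=\|\cdot\|_\infty$ is smooth over the empty family. Let $x$ be supported in $[1,N]$, and let $(u_j)$ be $\{p_0\}$-null. At most one set $E_m$ meets both $[1,N]$ and its complement, and that set has at most $N$ elements. Therefore

$$\limsup_j\|x+tu_j\|^2\le\|x\|^2+t^2 .$$

By density this holds for every $x$. So the space is layered, with $\gamma=1$, and Theorem 11 applies.

**Example 17.** James [19] constructed nonreflexive spaces of type $2$. In these spaces, Theorem 7 gives dense Lipschitz orbits, and both formulas of Corollary 12 hold. We do not claim (1) there.

**Remark 18.** The operator in Theorem 11 need not be unique, since uniqueness can fail even in finite dimensions [4]. Apart from reflexivity, the proof uses the geometry of $X$ only through (M). For affine maps, (M) is Mazur's lemma and holds in every reflexive space. We do not know whether every reflexive space has (M) for all Lipschitz maps; Tsirelson's space is a natural test case. A positive answer would extend Theorem 11 to all reflexive spaces.
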